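\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Reverse Markov Learning Through Its Marginals:\\ A Short Proof of the Sampling Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-step generative model is useful only if the errors of its steps remain under control. \citet{shen2025} showed that reverse Markov learning (RML) recovers its target when the generators are exact, and gave Wasserstein and Kullback--Leibler (KL) bounds when they are not. We prove this guarantee using only one-time marginals. The KL bound, which is its most involved part, follows from the Wasserstein bound by a Gaussian change of variables and Jensen's inequality. No comparison process, path measure, chain rule or data-processing inequality is needed. The argument also proves more, since each generator need only be accurate on one marginal rather than on a family of conditionals. Two Gaussian examples show that this hypothesis is strictly weaker, and that a summation index in the printed KL bound must be corrected.
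\end{abstract}

\section{Introduction}

Many generative models reach a complex distribution through a sequence of simpler sampling steps. In reverse Markov learning (RML), due to \citet{shen2025}, an arbitrary stochastic process connects the data to a known distribution, and each of its steps is reversed by a generator fitted with engression \citep{engression}. One then samples either by composing the generators or by alternating them with forward steps.

The central guarantee of that paper is that these samplers recover the target. It has an exact part (their Theorems~1 and~2), a Wasserstein bound for plain composition (Theorem~5), and a KL bound for the alternating sampler (Theorem~6). We take this guarantee as the main theorem and prove all three parts. We do not treat the separate results on flow matching and estimation efficiency.

The first two parts already have short proofs. We give the standard arguments in compact form and claim no new idea for them. Our simplification concerns the third part, which explains why alternation avoids long products of Lipschitz constants. Written out in full, the original proof introduces an exact sampler for comparison, repeats the Wasserstein analysis conditionally on the current state, converts each conditional estimate to KL by the Gaussian formula and convexity, and finishes with the chain rule on path space and data processing. The chain rule and data processing also underlie the closely related bounds for samplers with re-injected noise by \citet{chen2025}, \citet{jain2025a} and \citet{jain2025b}. The later analysis of RML by \citet{huang2026} concerns the energy distance under different assumptions.

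We instead follow a single test function through the learned sampler. This has two benefits:
\begin{itemize}
\item Fewer ingredients: The Wasserstein bound is proved once and then used as it stands. The passage to KL takes one change of variables and Jensen's inequality, and starts from the definition of the divergence.
\item A weaker hypothesis: The true reverse conditionals drop out of the error analysis. It suffices that each generator sends the true marginal at time $t$ close to the true marginal at time $t-1$.
\end{itemize}

The tools are known. Telescoping in Wasserstein distance is standard in the perturbation theory of Markov chains \citep{rudolf2018}. Our Lemma~\ref{lem:gauss} is the Gaussian log-Harnack inequality \citep{bobkov2001,wang2010}. The way we apply it is the dual form of the shifted chain rule of \citet{altschuler2023,altschuler2024}, which has a precursor in the shift reduction of \citet{feldman2018}. The duality between Harnack inequalities and KL bounds is discussed by \citet{altschuler2023} and \citet[Appendix~B.2]{bourabee2026}. Our contribution is to observe that, in this form, the RML analysis closes on the marginals alone.

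Section~\ref{sec:prelim} fixes notation and gives the idea. Section~\ref{sec:rml} describes the samplers and the exact case. Section~\ref{sec:error} states the error bounds, Section~\ref{sec:examples} examines two examples, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Preliminaries and Motivations}\label{sec:prelim}

\subsection{Kernels and Wasserstein Distance}

For a law $\mu$, a Markov kernel $K$ and a function $\varphi$, write $\mu(\varphi)=\int\varphi\,d\mu$ and $K\varphi(x)=\int\varphi(z)K(x,dz)$. The law of the output of $K$ on an input drawn from $\mu$ is $\mu K$, so products of kernels act on laws from left to right.

Let $W_2(\mu,\nu)\in[0,\infty]$ be the infimum of $(\E\|U-V\|^2)^{1/2}$ over all couplings of $U\sim\mu$ and $V\sim\nu$. We quote two textbook facts, both also used in the original proof. The first is the triangle inequality for $W_2$ \citep[Chapter~6]{villani2009}. The second is convexity \citep[Theorem~4.8]{villani2009}:
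\begin{equation}\label{eq:convex}
W_2^2(\mu K,\mu P)\le\int W_2^2\big(K(x,\cdot),P(x,\cdot)\big)\,\mu(dx).
\end{equation}
In addition, if $K$ is the kernel of a random $L$-Lipschitz map, then applying the same map to both members of a coupling gives
\begin{equation}\label{eq:lip}
W_2(\mu K,\nu K)\le L\,W_2(\mu,\nu),
\end{equation}
with the convention $0\cdot\infty=0$.

\subsection{From Path Measures to Test Functions}

Call a Borel function $\varphi$ a \emph{test function} if $0<\inf\varphi\le\sup\varphi<\infty$. Kernels map test functions to test functions. To show that $\KL(\mu\|\nu)\le c$, it is enough to check that
\[
\mu(\log\varphi)\le\log\nu(\varphi)+c
\]
for all of them, since $\varphi$ can approximate the density ratio. This is one direction of the variational formula of \citet{donsker1975}, and we include the approximation in our proof.

The task is therefore to move the steps of the sampler inside the logarithm. Jensen's inequality, $K(\log\varphi)\le\log K\varphi$, does so for any step at no cost. A Gaussian step does more: it allows us to replace its input law at the same time.

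\begin{lemma}\label{lem:gauss}
Let $G$ be the kernel that adds independent $\N(0,\beta^2I)$ noise, with $\beta>0$. For all laws $\mu,\rho$ and every test function $\varphi$,
\[
(\mu G)(\log\varphi)\le\rho(\log G\varphi)+\frac{W_2^2(\mu,\rho)}{2\beta^2}.
\]
\end{lemma}

\section{Reverse Markov Learning}\label{sec:rml}

\subsection{Forward Process}

Let $Y$ be a covariate vector, and let $X_0,\dots,X_T$ be random vectors with $X_t\in\R^{d_t}$ and any joint distribution. We require no Markov property and no densities. All laws and kernels below are conditional on $Y=y$ and depend measurably on $y$, which we omit from the notation. Both $W_2$ and $\KL$ are weakly lower semicontinuous, so the resulting errors are measurable in $y$.

Write $p_t$ for the law of $X_t$. The target is $p_0$, and $p_T$ is known. The true reverse kernel $P_t(x,\cdot)$ is the law of $X_{t-1}$ given $X_t=x$. By total probability,
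\begin{equation}\label{eq:total}
p_tP_t=p_{t-1}.
\end{equation}

\subsection{Plain and Alternating Generation}

Let $K_t(x,\cdot)$ be the law of the learned generator $\hat g_t(x,y,\varepsilon)$ with $\varepsilon\sim\N(0,I)$. Put $K_{t\to s}=K_tK_{t-1}\cdots K_{s+1}$, with $K_{s\to s}$ the identity. The \emph{plain sampler} draws $\tilde X_T\sim p_T$ and then $\tilde X_{t-1}\sim K_t(\tilde X_t,\cdot)$ for $t=T,\dots,1$. Its output has law $p_TK_{T\to0}$.

The \emph{alternating sampler} also uses, for $0\le t<T$, an index $s(t)\in\{0,\dots,t\}$ and a forward kernel $A_t$ such that $p_{s(t)}A_t=p_t$. From time $t+1$ it descends to time $s(t)$ with the generators and returns to time $t$ with $A_t$. Its marginals are thus
\begin{equation}\label{eq:alt}
\hat p_T=p_T,\qquad \hat p_t=\hat p_{t+1}K_{t+1\to s(t)}A_t.
\end{equation}
These are Algorithms~3 and~4 of \citet{shen2025}, whose Theorems~1 and~2 read as follows.

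\begin{theorem}\label{thm:exact}
Suppose that $K_t=P_t$ for all $t$. Then both samplers return a draw from $p_0$. For the plain sampler, each pair $(\tilde X_{t-1},\tilde X_t)$ has the same law as $(X_{t-1},X_t)$.
\end{theorem}

\section{Statistical Error Analysis}\label{sec:error}

We now allow inexact generators, and measure their accuracy by $\eta_t=W_2(p_tK_t,p_{t-1})$.

\begin{assumption}[Marginal accuracy]\label{as:acc}
$\E_Y\,\eta_t^2\le\delta_t^2$ for $t=1,\dots,T$, where $\delta_t\ge0$.
\end{assumption}

\citet{shen2025} assume instead that the conditionals are accurate:
\begin{equation}\label{eq:cond}
\E_Y\int W_2^2\big(K_t(x,\cdot),P_t(x,\cdot)\big)\,p_t(dx)\le\delta_t^2.
\end{equation}
By \eqref{eq:convex} and \eqref{eq:total}, this implies Assumption~\ref{as:acc} with the same $\delta_t$. Neither $P_t$ nor convexity is used again in proving the bounds. Their smoothness assumption is unchanged.

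\begin{assumption}[Lipschitz generators]\label{as:lip}
The map $x\mapsto\hat g_t(x,y,\varepsilon)$ is $L_t$-Lipschitz for all $y$ and $\varepsilon$.
\end{assumption}

Write $L_s^j=L_{s+1}\cdots L_j$, with $L_s^s=1$.

\begin{theorem}\label{thm:w2}
Under Assumptions~\ref{as:acc} and~\ref{as:lip}, for all $0\le s<t\le T$,
\[
\Big(\E_Y\,W_2^2(p_s,\,p_tK_{t\to s})\Big)^{1/2}\le\sum_{j=s}^{t-1}L_s^j\,\delta_{j+1}.
\]
\end{theorem}

The case $s=0$, $t=T$ is Theorem~5 of \citet{shen2025}. The other cases are the same statement for a shorter stretch of the process, and they are all we need for the alternating sampler.

\begin{theorem}\label{thm:kl}
Suppose that for $1\le t<T$ the kernel $A_t$ is realized by
\[
x\mapsto f_t(x,\varepsilon')+\beta_t\xi,\qquad \xi\sim\N(0,I),
\]
where $\beta_t>0$, the map $f_t(\cdot,\varepsilon')$ is $\alpha_t$-Lipschitz, $\varepsilon'$ has an arbitrary law, and $\varepsilon'$ and $\xi$ are fresh independent draws. Then, for arbitrary generators,
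\begin{equation}\label{eq:reduction}
\KL(p_1\|\hat p_1)\le\sum_{t=1}^{T-1}\frac{\alpha_t^2}{2\beta_t^2}\,W_2^2\big(p_{s(t)},\,p_{t+1}K_{t+1\to s(t)}\big).
\end{equation}
In particular, under Assumptions~\ref{as:acc} and~\ref{as:lip},
\begin{equation}\label{eq:kl}
\E_Y\,\KL(p_1\|\hat p_1)\le\sum_{t=1}^{T-1}\frac{\alpha_t^2}{2\beta_t^2}\bigg(\sum_{j=s(t)}^{t}L_{s(t)}^j\,\delta_{j+1}\bigg)^2.
\end{equation}
\end{theorem}

Inequality \eqref{eq:kl} is Theorem~6 of \citet{shen2025} with one index corrected. Their inner sum is printed as starting at $s(t)+1$, and Section~\ref{sec:index} shows that this version is false. The range in \eqref{eq:kl} is evidently the intended one: for $s(t)=t-1$ it gives
\[
\E_Y\,\KL(p_1\|\hat p_1)\le\sum_{t=1}^{T-1}\frac{\alpha_t^2(\delta_t+L_t\delta_{t+1})^2}{2\beta_t^2},
\]
exactly the special case they display after their theorem.

Inequality \eqref{eq:reduction} explains the effect of alternation. Each descent is charged the error it would make if it started from the true marginal $p_{t+1}$, whatever the earlier descents did.

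\section{Statistical Analysis for Specific Examples}\label{sec:examples}

Both examples are one-dimensional and have no covariates. Neither is needed for the proofs.

\subsection{The First Term of the Inner Sum Is Necessary}\label{sec:index}

Let $T=2$ and $X_0=0$, and let $X_1,X_2$ be independent standard Gaussians. Take $s(1)=0$ and let $A_1$ add standard Gaussian noise, so that $\alpha_1=\beta_1=1$. Choose $\hat g_2(x,\varepsilon)=\varepsilon$ and $\hat g_1(x,\varepsilon)=a\ne0$. Then $L_1=L_2=0$, and the original condition \eqref{eq:cond} holds with $\delta_2=0$ and $\delta_1=|a|$.

Here $\hat p_1=\N(a,1)$, so $\KL(p_1\|\hat p_1)=a^2/2$ and \eqref{eq:kl} is an equality. Without the term $j=s(t)$, its right-hand side would be zero.

\subsection{Marginal Accuracy Is Strictly Weaker}

Let $X_0\sim\N(0,1)$ and $X_t=\alpha X_{t-1}+\beta\xi_t$, with independent standard Gaussian noise, $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$. Take $s(t)=t-1$, with $A_t$ the transition of this chain. Then $p_t=\N(0,1)$ and $P_t(x,\cdot)=\N(\alpha x,\beta^2)$.

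The generators $\hat g_t(x,\varepsilon)=\varepsilon$ have $\eta_t=0$, so Theorem~\ref{thm:kl} gives the correct error, zero. Condition \eqref{eq:cond} forces $\delta_t^2\ge\alpha^2+(1-\beta)^2$ and gives a bound that grows linearly in $T$.

This loss is inherent in comparing paths with the exact sampler. One alternating transition from $x$ has law $\N(\alpha^3x,1-\alpha^6)$ with exact generators and $\N(0,1)$ with the ones above. The KL divergence between the two path laws on times $1,\dots,T$ is therefore a positive constant times $T-1$, although all their marginals agree.

\section{Conclusion and Outlook}\label{sec:conclusion}

The error guarantee of RML can be proved entirely in terms of marginals. One telescoping sum controls the plain sampler. Applied to each descent, the same sum controls the alternating sampler through Jensen's inequality. This removes the conditional analysis and the path measures, and weakens the accuracy hypothesis without changing the constants.

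Like the original analysis, ours takes the one-step Wasserstein errors as given. \citet{huang2026} point out that a small energy loss does not by itself provide them. Under Assumption~\ref{as:acc}, the remaining question is when training controls one marginal per step.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Given points $u,v$, put $h=(u-v)/\beta$ and let $\xi\sim\N(0,I)$. Translating the Gaussian integral by $h$ and applying Jensen's inequality gives
\[
\log G\varphi(v)=\log\E\Big[\varphi(u+\beta\xi)\,e^{-\langle h,\xi\rangle-\|h\|^2/2}\Big]
\ge G(\log\varphi)(u)-\frac{\|u-v\|^2}{2\beta^2}.
\]
Integrate over a coupling of $u\sim\mu$ and $v\sim\rho$, and optimize the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:total}, $p_tK_{t\to s}=p_s$, so both samplers have law $p_t$ at each time $t$. In the plain sampler, $\tilde X_{t-1}$ given $\tilde X_t$ follows $P_t$, just as $X_{t-1}$ does given $X_t$. The pairs therefore agree in law.
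\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
The laws $p_jK_{j\to s}$, $j=s,\dots,t$, run from $p_s$ to $p_tK_{t\to s}$. Two consecutive ones are the images of $p_j$ and $p_{j+1}K_{j+1}$ under $K_{j\to s}$, so by \eqref{eq:lip} they are at most $L_s^j\eta_{j+1}$ apart. Hence $W_2(p_s,p_tK_{t\to s})\le\sum_{j=s}^{t-1}L_s^j\eta_{j+1}$. Take $L^2$ norms in $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Fix $y$, and assume $T\ge2$, since otherwise $\hat p_1=p_1$. Write $A_t=F_tG_t$, where $F_t$ applies $f_t(\cdot,\varepsilon')$ and $G_t$ adds the Gaussian noise. Put $R_t=K_{t+1\to s(t)}F_t$, and let $e_t$ be the $t$-th summand of \eqref{eq:reduction}. Then
\[
p_t=(p_{s(t)}F_t)G_t,\qquad \hat p_t=\hat p_{t+1}R_tG_t,\qquad
\frac{W_2^2(p_{s(t)}F_t,\,p_{t+1}R_t)}{2\beta_t^2}\le e_t,
\]
the last by \eqref{eq:lip}.

Given a test function $\varphi_1$, define $\varphi_{t+1}=R_tG_t\varphi_t$. Lemma~\ref{lem:gauss} with $\mu=p_{s(t)}F_t$ and $\rho=p_{t+1}R_t$, followed by Jensen's inequality for $R_t$, gives
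\[
p_t(\log\varphi_t)\le(p_{t+1}R_t)(\log G_t\varphi_t)+e_t\le p_{t+1}(\log\varphi_{t+1})+e_t.
\]
At the last time, $p_T(\log\varphi_T)\le\log p_T(\varphi_T)=\log\hat p_1(\varphi_1)$. Chaining these inequalities yields
\[
p_1(\log\varphi_1)\le\log\hat p_1(\varphi_1)+\sum_{t=1}^{T-1}e_t.
\]

Both $p_1$ and $\hat p_1$ are Gaussian convolutions, so they have a positive density ratio $r=dp_1/d\hat p_1$. The choice $\varphi_1=\min(r,n)+1/n$ gives
\[
p_1\big(\log\min(r,n)\big)\le\log(1+1/n)+\sum_{t=1}^{T-1}e_t.
\]
The negative part of $\log r$ is $p_1$-integrable because $r\log r\ge-1$. Monotone convergence as $n\to\infty$ therefore proves \eqref{eq:reduction}. Averaging over $Y$ and applying Theorem~\ref{thm:w2} to each summand proves \eqref{eq:kl}.
\end{proof}

\end{document}
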